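\documentclass[letterpaper,final]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\tN}{\hat{\bv t}_N}
\newcommand{\MN}{\widehat{\bv M}_N}
\newcommand{\thN}{\hat{\theta}_N}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{A Short Proof of the Limit Law of Complex $M$-estimators of Location and Scatter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint $M$-estimators are a standard robust way to estimate a location vector and a scatter matrix. Their limit law for complex elliptical data was obtained by M\'eriaux \emph{et al.} through a comparison with two auxiliary real estimators. This letter gives a direct proof, consistency included. It consists of two applications of the uniform law of large numbers, one moment identity and the central limit theorem, and it uses no earlier result on $M$-estimators.
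\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{daptive} processing of data with unknown mean calls for estimates of location and scatter that withstand heavy tails. The $M$-estimators of Maronna \cite{Mar76} are a common choice. For real elliptical data, he deduced their asymptotic normality from Huber's general theory \cite{Hub67}, and Tyler \cite{Tyl82} computed the limiting covariance of the scatter estimate; see \cite{Del25} for a survey. A self-contained account of the real case, which handles an unknown location for Student weights, is given in \cite{DPS15}. For Complex Elliptically Symmetric (CES) data with known location, the limit law appears in \cite{OTKP12,MPFO13}. The joint law is Theorem IV.1 of M\'eriaux \emph{et al.} \cite{MREBF19}. Their proof moves to $\mathbb{R}^{2m}$, introduces two auxiliary real estimators, compares the expansions of all three, and takes the constants from the real and known-location theories.

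In this letter, we replace that chain of results by two observations. First, if the unknown is the affine map that whitens the data, the estimating equations extend continuously to a whole vector space, and their trace confines all roots to a ball. This gives consistency. Second, the difference quotients of the equations are bounded and continuous on a compact set, so the law of large numbers also linearizes them. Neither Huber's conditions nor the Donsker theory behind \cite[Th.~5.21]{Van98} is needed, even for weights with corners. The other ingredients are classical: the whitened equations \cite[Ch.~8]{Hub81}, the idea of studying a normalized remainder \cite{Pol85}, and the splitting of a matrix into scalar and traceless parts \cite{Hub81,DPS15}. For known location, related computations in the complex domain are in \cite{OK09,DP18}.

Throughout, $\PN f=N^{-1}\sum_n f(\bv z_n)$ is a sample average, $|\cdot|$ is the Euclidean norm and $\|\bv A\|$ is the operator norm. We write $\vc$ for column stacking, $\otimes$ for the Kronecker product and $\bv K_m$ for the matrix with $\bv K_m\vc(\bv A)=\vc(\bv A^T)$. The centered complex Gaussian law with covariance $\bs\Sigma$ and pseudo-covariance $\bs\Omega$ is $\mathcal{G}\mathbb{C}\mathcal{N}(\bv 0,\bs\Sigma,\bs\Omega)$, or $\mathbb{C}\mathcal{N}(\bv 0,\bs\Sigma)$ if $\bs\Omega=\bv 0$. Differentials are taken over $\mathbb{R}$.

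\section{Problem setup}
Let $\bv z,\bv z_1,\bv z_2,\ldots$ be i.i.d.\ with law $\mathbb{C}\mathcal{ES}_m(\bv t_e,\bs\Lambda,g)$, that is, with density proportional to $g(|\bs\Lambda^{-1/2}(\bv z-\bv t_e)|^2)$ on $\mathbb{C}^m$. The estimator $(\tN,\MN)$ is any measurable solution, with $\bv M$ positive definite, of the system $\mathit{Sys}_N$:
\begin{equation}
\begin{aligned}
\PN\big[u_1(d)(\bv z-\bv t)\big]&=\bv 0,\\
\PN\big[u_2(d^2)(\bv z-\bv t)(\bv z-\bv t)^H\big]&=\bv M,
\end{aligned}
\end{equation}
where $d=|\bv M^{-1/2}(\bv z-\bv t)|$. The system $\mathit{Sys}_\infty$ has $\E$ in place of $\PN$. Put $\psi_i(s)=su_i(s)$. The setting is that of \cite{MREBF19}:
\begin{itemize}
\item[(A1)] $u_1,u_2$ are continuous, nonnegative and nonincreasing on $[0,\infty)$, and $\psi_1,\psi_2$ are bounded;
\item[(A2)] $\psi_2$ is nondecreasing, and strictly increasing where it is below its supremum;
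\item[(A3)] $\psi_2(s_0^2)>m$ and $u_1(s_0)>0$ for some $s_0$;
\item[(A4)] $\mathit{Sys}_\infty$ has only one solution.
\end{itemize}
The first three are Maronna's conditions. The last is taken in \cite{MREBF19} from his uniqueness theorem. For completeness, Appendix~A proves it for every decreasing generator.

Let $\bs\zeta\sim\mathbb{C}\mathcal{ES}_m(\bv 0,\bv I,g)$. By (A1)--(A3), exactly one $\sigma>0$ satisfies $\E[\psi_2(\sigma|\bs\zeta|^2)]=m$. Set $r=\sqrt\sigma|\bs\zeta|$ and $\bv M_e=\sigma^{-1}\bs\Lambda$. Both systems are affine equivariant, so in the proofs we replace $\bv z$ by $\bv M_e^{-1/2}(\bv z-\bv t_e)$. Then
\[
\bv t_e=\bv 0,\qquad \bv M_e=\bv I,\qquad \bv z=r\bv e,
\]
with $\bv e$ uniform on the unit sphere and independent of $r$. We have $\E[\bv e\bv e^H]=\bv I/m$, $\E[\bv e\bv e^T]=\bv 0$ and, for any matrix $\bs\Delta$,
\begin{equation}\label{eq:mom}
\E\big[(\bv e^H\bs\Delta\bv e)\,\bv e\bv e^H\big]=\frac{\bs\Delta+\Tr(\bs\Delta)\bv I}{m(m+1)}.
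\end{equation}
Indeed, the norm and direction of $\bv w\sim\mathbb{C}\mathcal{N}(\bv 0,\bv I)$ are independent, the numerator is $\E[(\bv w^H\bs\Delta\bv w)\bv w\bv w^H]$ and the denominator is $\E|\bv w|^4$.

Now let $\theta=(\bv A,\bv c)$ range over the real vector space of \emph{all} pairs of a Hermitian matrix and a vector, with norm $\|\theta\|=\|\bv A\|+|\bv c|$. Define the bounded continuous function
\[
\varphi(\bv y)=\big(u_1(|\bv y|)\bv y,\ u_2(|\bv y|^2)\bv y\bv y^H-\bv I\big)
\]
and its averages
\[
\Phi_N(\theta)=\PN\,\varphi(\bv A\bv z-\bv c),\qquad
\Phi(\theta)=\E\,\varphi(\bv A\bv z-\bv c).
\]
Subscripts $1$ and $2$ denote the two components. With $\bv A=\bv M^{-1/2}$ and $\bv c=\bv A\bv t$, the two systems read $\Phi_N(\theta)=0$ and $\Phi(\theta)=0$. The estimator corresponds to a root $\thN$ of $\Phi_N$. Since $\E[\psi_2(r^2)]=m$, the point $\theta_e=(\bv I,\bv 0)$ is a root of $\Phi$.

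We use the textbook uniform law of large numbers.
\begin{lemma}[{\cite[Ex.~19.8]{Van98}}]\label{ulln}
Let $\tau$ range over a compact metric space. Let $f(\tau,\bv z)$ be measurable in $\bv z$, continuous in $\tau$ for almost every $\bv z$, and dominated by an integrable function of $\bv z$. Then $\E f(\tau,\bv z)$ is continuous in $\tau$, and almost surely $\PN f(\tau,\cdot)$ converges to it uniformly.
\end{lemma}

\section{Consistency of the joint $M$-estimator}
\begin{theorem}\label{cons}
Under (A1)--(A4), $\thN\to\theta_e$ almost surely. Equivalently, $(\tN,\MN)\to(\bv t_e,\bv M_e)$.
\end{theorem}
\begin{proof}
If $\theta\neq0$, then $\bv A\bv z-\bv c\neq\bv 0$ almost surely, because $\bv z$ has a density. Hence
\[
\Tr\Phi_2(R\theta)=\E\big[\psi_2(R^2|\bv A\bv z-\bv c|^2)\big]-m
\]
increases to $\sup\psi_2-m>0$ as $R\to\infty$. By Dini's theorem the convergence is uniform on $\|\theta\|=1$, so $\Tr\Phi_2>0$ on some sphere $\|\theta\|=R$. By Lemma~\ref{ulln}, almost surely $\Phi_N\to\Phi$ uniformly on $\|\theta\|\le R$. For large $N$, $\Tr\Phi_{N,2}$ is therefore positive on that sphere, and also outside it since $\psi_2$ is nondecreasing. Thus $\thN$ eventually lies in the ball, and each of its limit points $\theta=(\bv A,\bv c)$ satisfies $\bv A\succeq0$ and $\Phi(\theta)=0$.

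It remains to see that $\bv A$ is invertible, for then (A4) gives $\theta=\theta_e$. Put $\bv y=\bv A\bv z-\bv c$. As $\E[\psi_2(|\bv y|^2)]=m<\psi_2(s_0^2)$, the event $|\bv y|<s_0$ has positive probability, so
\begin{equation}\label{eq:pos}
\E[u_1(|\bv y|)]>0.
\end{equation}
If $\bv A\bv v=\bv 0$ for a unit vector $\bv v$, then $\bv v^H\bv y$ is a constant $\kappa$. The equation $\Phi(\theta)=0$ gives $\kappa\,\E[u_1(|\bv y|)]=0$ and $|\kappa|^2\,\E[u_2(|\bv y|^2)]=1$, which contradicts \eqref{eq:pos}.
\end{proof}

\section{Asymptotic distribution of the joint $M$-estimators}
\subsection{Main theorem}
Two conventions are implicit in \cite{MREBF19}. First, the weights are expanded there without a stated smoothness class. We take $\psi_1$ to be locally Lipschitz on $[0,\infty)$, with derivatives understood almost everywhere. This covers $C^1$ functions and Huber's weights; bare differentiability is discussed after the proof. The function $\psi_2$ is automatically $u_2(0)$-Lipschitz, by (A1) and (A2). Second, the statement divides by the constant $a_2\ge0$, which is thus understood to be nonzero.

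\begin{theorem}[{\cite[Th.~IV.1]{MREBF19}}]\label{main}
In the above setting, let $s\psi_1'(s)$ and $s\psi_2'(s)$ be bounded and let $\E[\psi_1'(r)]>0$. Then
\[
\sqrt N\big(\tN-\bv t_e,\ \vc(\MN-\bv M_e)\big)\overset{d}{\to}(\bv a,\bv b),
\]
where $\bv a\sim\mathbb{C}\mathcal{N}(\bv 0,\bs\Sigma_t)$ and $\bv b\sim\mathcal{G}\mathbb{C}\mathcal{N}(\bv 0,\bs\Sigma_M,\bs\Sigma_M\bv K_m)$ are independent, and
\begin{align*}
\bs\Sigma_t&=\alpha\beta^{-2}\,\bv M_e,\\
\bs\Sigma_M&=\sigma_1\bv M_e^T\otimes\bv M_e+\sigma_2\vc(\bv M_e)\vc(\bv M_e)^H.
\end{align*}
The constants are
\begin{gather*}
\alpha=\frac{\E[\psi_1^2(r)]}{m},\qquad
\beta=\frac{\E[(2m-1)u_1(r)+\psi_1'(r)]}{2m},\\
a_1=\frac{\E[\psi_2^2(r^2)]}{m(m+1)},\qquad
a_2=\frac{\E[r^2\psi_2'(r^2)]}{m},\\
\sigma_1=\frac{a_1(m+1)^2}{(a_2+m)^2},\\
\sigma_2=\frac1{a_2^2}\left[a_1-1-a_1(a_2-1)\frac{m+(m+2)a_2}{(a_2+m)^2}\right].
\end{gather*}
\end{theorem}

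\subsection{Proof of Theorem \ref{main}}
We linearize the equation $\Phi_N(\thN)=0$, diagonalize its linear part, and apply the central limit theorem.

\subsubsection{Linearization}
Both $\varphi_1(\bv y)$ and $\varphi_2(\bv y)+\bv I$ are $f(|\bv y|)$ times a smooth function of $\bv y/|\bv y|$, with $f(s)=\psi_1(s)$ or $\psi_2(s^2)$. By the hypotheses, $f(s)/s$ and $|f'(s)|$ are at most a constant times $1/(1+s)$. So $\varphi$ is Lipschitz, and almost everywhere it has a differential with
\begin{equation}\label{eq:lip}
\|D\varphi(\bv y)\|\le C/(1+|\bv y|).
\end{equation}
For $h=(\bs\Delta,\bs\delta)$ with $\|h\|=1$, put $\bv x=\bs\Delta\bv z-\bs\delta$ and
\[
q(\varepsilon,h,\bv z)=
\begin{cases}
\big(\varphi(\bv z+\varepsilon\bv x)-\varphi(\bv z)\big)/\varepsilon,&0<\varepsilon\le\frac12,\\
D\varphi(\bv z)[\bv x],&\varepsilon=0.
\end{cases}
\]
By \eqref{eq:lip}, $\varphi$ has Lipschitz constant $2C/(1+|\bv z|)$ on the ball of radius $(1+|\bv z|)/2$ around $\bv z$. Since $|\bv x|\le1+|\bv z|$, we get $|q|\le2C$. Moreover, $q$ is continuous in $(\varepsilon,h)$ whenever $\varphi$ is differentiable at $\bv z$, hence almost surely. So Lemma~\ref{ulln} applies to $q$.

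Write $\thN-\theta_e=\varepsilon_Nh_N$ with $\|h_N\|=1$ and $\varepsilon_N\ge0$, and let $J$ be the linear map $Jh=\E\,D\varphi(\bv z)[\bs\Delta\bv z-\bs\delta]$. As $\varepsilon_N\to0$ by Theorem~\ref{cons}, the lemma gives $\PN q(\varepsilon_N,h_N,\cdot)=Jh_N+o(1)$. Multiplying by $\varepsilon_N$ and using $\Phi_N(\thN)=0$, we obtain, almost surely,
\begin{equation}\label{eq:lin}
-\PN\varphi=J(\thN-\theta_e)+o(\|\thN-\theta_e\|).
\end{equation}

\subsubsection{The linear part}
The chain rule gives
\begin{align*}
D\varphi_1(\bv z)[\bv x]&=u_1(r)\bv x+ru_1'(r)\Re(\bv e^H\bv x)\,\bv e,\\
D\varphi_2(\bv z)[\bv x]&=u_2(r^2)(\bv x\bv z^H+\bv z\bv x^H)\\
&\quad+2u_2'(r^2)\Re(\bv z^H\bv x)\,\bv z\bv z^H.
\end{align*}
Insert $\bv x=\bs\Delta\bv z-\bs\delta$ and take expectations. Terms that are odd in $\bv z$ vanish, which removes $\bs\Delta$ from the first component and $\bs\delta$ from the second. In the first, use $\E[\Re(\bv e^H\bs\delta)\bv e]=\bs\delta/(2m)$ and $ru_1'(r)=\psi_1'(r)-u_1(r)$. In the second, use $\E[u_2(r^2)\bv z\bv z^H]=\bv I$, $\E[r^4u_2'(r^2)]=m(a_2-1)$ and \eqref{eq:mom}. The result is $Jh=(-\beta\bs\delta,\,2L\bs\Delta)$, where
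\[
L\bs\Delta=\bs\Delta+\frac{a_2-1}{m+1}\big(\bs\Delta+\Tr(\bs\Delta)\bv I\big).
\]
The map $L$ multiplies $\bv I$ by $a_2>0$, and traceless matrices by $(a_2+m)/(m+1)$. Also $\beta>0$, because $\E[\psi_1'(r)]>0$. Hence $J$ is invertible.

\subsubsection{The limit law}
Since $\varphi(\bv z)$ is bounded and centered, \eqref{eq:lin} yields $\thN-\theta_e=O_{\mathbb P}(N^{-1/2})$. At $\theta=\theta_e+(\bs\Delta,\bs\delta)$ we have, up to quadratic terms, $\bv t=\bv A^{-1}\bv c=\bs\delta$ and $\bv M=\bv A^{-2}=\bv I-2\bs\Delta$. So \eqref{eq:lin} becomes
\[
\sqrt N\big(\tN,\ \MN-\bv I\big)=\sqrt N\,\PN(\bs\xi,\bs\Xi)+o_{\mathbb P}(1),
\]
where $\bs\xi=\beta^{-1}\psi_1(r)\bv e$ and $\bs\Xi=L^{-1}\varphi_2(\bv z)$, that is,
\begin{equation}\label{eq:Xi}
\bs\Xi=\frac{m+1}{a_2+m}\,\psi_2(r^2)\Big(\bv e\bv e^H-\frac{\bv I}{m}\Big)+\frac{\psi_2(r^2)-m}{ma_2}\,\bv I.
\end{equation}
By the central limit theorem, the limit $(\bv a,\bv b)$ exists and is jointly Gaussian and centered, with the second moments of $(\bs\xi,\vc\bs\Xi)$.

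Replacing $\bv e$ by $i\bv e$ preserves its law and turns $(\bs\xi,\bs\Xi)$ into $(i\bs\xi,\bs\Xi)$. Therefore $\E[\bs\xi\bs\xi^T]$ vanishes, as do the cross-covariance and cross-pseudo-covariance of $\bs\xi$ and $\vc\bs\Xi$. So $\bv a$ is circular and independent of $\bv b$, and its covariance is $\E[\bs\xi\bs\xi^H]=\alpha\beta^{-2}\bv I$.

Put $\bv Q=\vc(\bv I)\vc(\bv I)^H$. By \eqref{eq:mom}, $\vc(\bv e\bv e^H)$ has covariance $(\bv I_{m^2}-\bv Q/m)/(m(m+1))$. The two terms of \eqref{eq:Xi} are uncorrelated, since the first is centered given $r$. Hence $\vc\bs\Xi$ has covariance
\[
\sigma_1\Big(\bv I_{m^2}-\frac{\bv Q}{m}\Big)+\frac{(m+1)a_1-m}{ma_2^2}\,\bv Q=\sigma_1\bv I_{m^2}+\sigma_2\bv Q,
\]
where the equality follows from
\[
(a_2+m)^2-(m+1)^2a_2^2=m(1-a_2)\big(m+(m+2)a_2\big).
\]
As $\bs\Xi$ is Hermitian, $\vc(\bs\Xi)^T=\vc(\bs\Xi)^H\bv K_m$, so the pseudo-covariance is the covariance times $\bv K_m$.

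Finally, undoing the standardization replaces $\bs\xi$ by $\bv M_e^{1/2}\bs\xi$, and $\bs\Xi$ by the Hermitian matrix $\bv M_e^{1/2}\bs\Xi\bv M_e^{1/2}$. In the covariances, $\bv I$, $\bv I_{m^2}$ and $\bv Q$ become $\bv M_e$, $\bv M_e^T\otimes\bv M_e$ and $\vc(\bv M_e)\vc(\bv M_e)^H$. This proves the theorem.\hfill$\square$

\begin{remark}
Suppose that $\psi_1$ is only differentiable on $(0,\infty)$, with $s\psi_1'(s)$ bounded, so that $\psi_1'$ may blow up at $0$. Then \eqref{eq:lip} holds with $C/|\bv y|$ on the right. Use this when $|\varepsilon\bv x|\le r/2$, and the boundedness of $\varphi$ otherwise, to get $|q|\le C'(1+1/r)$. The proof is thus unchanged if $\E[1/r]<\infty$, for instance if $g$ is bounded near $0$. When $\psi_1'$ is unbounded and $\E[1/r]=\infty$, the conclusion itself can fail (Appendix~B).
\end{remark}

\section{Example}
Take $g(s)=(1+s/\nu)^{-\nu-m}$ and the Student weights $u_2(s)=u_1(\sqrt s)=(\nu+m)/(\nu+s)$. Then $|\bs\zeta|^2/(\nu+|\bs\zeta|^2)$ has the Beta$(m,\nu)$ law, whose first two moments give $\sigma=1$ and
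\[
\alpha=\beta=a_1=\frac{\nu+m}{\nu+m+1},\qquad a_2=\frac{\nu}{\nu+m+1}.
\]
Hence $\alpha\beta^{-2}=\sigma_1=\nu\sigma_2=1+1/(\nu+m)$. For $m=3$, $\nu=4$ and $\bs\Lambda=\bv I$, we find $\Tr\bs\Sigma_t=24/7$ and $\Tr\bs\Sigma_M=78/7$. Divided by $N$, these are the theoretical curves for Case~1 in \cite[Fig.~1]{MREBF19}.

Here $\E[\psi_1'(r)]=(\nu+1-m)/(\nu+m+1)$ is positive only for $m<\nu+1$. The proof used this sign only to get $\beta>0$, so it covers the example in every dimension.

\section{Conclusion}
Written in terms of the whitening map, the complex joint $M$-estimators can be studied without a detour through real estimators. The same law of large numbers gives their strong consistency and their linear expansion. Independence, circularity and all the constants are then read from that expansion.

\appendix[Complements on the assumptions]
Neither part is used in the proof of Theorem~\ref{main}.

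\subsection{Decreasing generators}
Assume (A1)--(A3), and let $g$ be nonincreasing, strictly so where it is positive. We show that (A4) holds and that $a_2>0$, by comparison arguments of the kind used in \cite{Mar76}.

Let $(\bv t,\bv A^{-2})$ solve $\mathit{Sys}_\infty$, with $\bv A\succ0$, and let $p$ be the density of the standardized $\bv z$. Symmetrizing the location equation gives
\[
\int u_1(|\bv A\bv x|)\,\Re(\bv t^H\bv x)\,\big[p(\bv t+\bv x)-p(\bv t-\bv x)\big]\,d\bv x=0.
\]
The integrand is nonpositive. It is negative wherever $\Re(\bv t^H\bv x)\ne0$ and $u_1(|\bv A\bv x|)p(\bv t+\bv x)>0$. Since \eqref{eq:pos} holds at every root of $\Phi$, this forces $\bv t=\bv 0$.

Next, let $\lambda$ be the largest eigenvalue of $\bv A$, with unit eigenvector $\bv v$. As $u_2$ is nonincreasing,
\[
1=\E\big[u_2(|\bv A\bv z|^2)\lambda^2|\bv v^H\bv z|^2\big]\ge\E[\psi_2(\lambda^2r^2)]/m.
\]
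By (A2) and (A3), $\E[\psi_2(\lambda^2r^2)]-m$ has the sign of $\lambda-1$, so $\lambda\le1$. The reverse inequalities hold for the smallest eigenvalue, and thus $\bv A=\bv I$.

Lastly, $r^2$ has a positive density on an interval $(0,s_1)$, on which $\psi_2$ is Lipschitz and not constant. Hence $a_2>0$.

\subsection{Some regularity at the origin is needed}
Let $m=1$, $\rho_1=10^{-2}$, $\rho_{k+1}=\rho_k^7$ and $w_k=\rho_k^3$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$, with $|\chi'|\le2$. Let $\psi_2$ be smooth, bounded, concave and strictly increasing, with $\psi_2(s)=s$ on $[0,256]$. Put
\[
u_1=u_2+v,\qquad v(s)=\sum_k\rho_k\,\chi\big((s-\rho_k)/w_k\big).
\]
With probability $\rho_k/10$, let $r$ be uniform on $[\rho_k,\rho_k+w_k]$, which we call ring $k$. Give the remaining mass a density on $[1/2,2]$ such that $\E[r^2]=1$. Then (A1)--(A3) hold, $\sigma=a_2=1$, $\psi_1$ is differentiable and $s\psi_i'(s)$ is bounded. Also $\psi_1'(r)=u_1(r)\ge1$ almost surely, so $\beta=\E[u_1(r)]\ge1$.

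\emph{Condition (A4) holds.} Let $(t,M)$ solve $\mathit{Sys}_\infty$. As a weighted mean, $t$ satisfies $|t|\le2$. By symmetry, $|z-t|\ge1/2$ with probability at least $1/4$, so $\E[\psi_2(d^2)]=1$ forces $M\ge1/16$. Thus $d^2\le256$, and the system reduces to
\[
M=1+|t|^2,\qquad t=\E[v(d)(z-t)].
\]
Hence $|t|\le\sqrt5\sup_s sv(s)<10^{-3}$ and $|d-r|\le2|t|$, so only the rings contribute to the last mean. If $\rho_k\le4|t|$, then $|v(d)(z-t)|\le2\rho_1\cdot9|t|\le|t|$ on ring $k$. Otherwise $v(d)=v(\rho_k)+\rho_k\chi((d-\rho_k)/w_k)$ there, and the last term vanishes unless $w_k<2|t|$. In both cases the conditional mean on ring $k$ has modulus at most $|t|+2\rho_k^2\mathbf 1_{\{w_k<2|t|\}}$. Summing with weights $\rho_k/10$ gives $|t|\le0.9|t|$, so $(t,M)=(0,1)$.

\emph{The conclusion fails.} Sample solutions exist for large $N$: set $M=\PN|z-t|^2$ and apply Brouwer's theorem to the weighted mean on $|t|\le2$. Suppose that they obey the conclusion of Theorem~\ref{main}. Let $k\to\infty$ with $N=w_k^{-2}$, and put $\tau=\sqrt N\,\hat t_N$. The fitted distances satisfy $d_n=r_n+O_{\mathbb P}(w_k)$ uniformly in $n$. With probability tending to one, no sample lies in a ring $j>k$, and $u_1(d_n)=u_1(r_n)$ off ring $k$.

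Ring $k$ holds $(1+o_{\mathbb P}(1))N\rho_k/10$ samples. For these, write $r_n=\rho_k+w_kU_n$ with $U_n$ uniform on $[0,1]$. Then, uniformly, $d_n=r_n-w_k\Re(\bar e_n\tau)+O_{\mathbb P}(\rho_kw_k)$, so
\[
u_1(d_n)-u_1(r_n)=\rho_k\big[\chi(U_n-\Re(\bar e_n\tau))+o_{\mathbb P}(1)\big].
\]
By rotation invariance, $\E[\chi(U-\Re(\bar e\tau))e]=\gamma(\tau)\tau$ for fixed $\tau$, where $0\le\gamma\le2$ and $\gamma(\tau)>0$ for $|\tau|>3$. Applying Lemma~\ref{ulln} on compact sets of $\tau$, the location equation becomes
\[
\big(\beta-\gamma(\tau)/10\big)\tau=\sqrt N\,\PN\varphi_1+o_{\mathbb P}(1).
\]
In the limit, $(\beta-\gamma(a)/10)a\sim\mathbb{C}\mathcal{N}(0,\alpha)$. But the second moment of this variable is strictly less than $\beta^2\E|a|^2=\alpha$, a contradiction.

\begin{thebibliography}{99}
\bibitem{Mar76} R.~A. Maronna, ``Robust $M$-estimators of multivariate location and scatter,'' \emph{Ann. Statist.}, vol.~4, pp.~51--67, 1976.
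\bibitem{Hub67} P.~J. Huber, ``The behavior of maximum likelihood estimates under nonstandard conditions,'' in \emph{Proc. 5th Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1967, pp.~221--233.
\bibitem{Tyl82} D.~E. Tyler, ``Radial estimates and the test for sphericity,'' \emph{Biometrika}, vol.~69, pp.~429--436, 1982.
\bibitem{Del25} J.-P. Delmas, ``Background on real and complex elliptically symmetric distributions,'' arXiv:2511.17394, 2025.
\bibitem{DPS15} L.~D\"umbgen, M.~Pauly, and T.~Schweizer, ``$M$-functionals of multivariate scatter,'' \emph{Statist. Surv.}, vol.~9, pp.~32--105, 2015.
\bibitem{OTKP12} E.~Ollila, D.~E. Tyler, V.~Koivunen, and H.~V. Poor, ``Complex elliptically symmetric distributions: Survey, new results and applications,'' \emph{IEEE Trans. Signal Process.}, vol.~60, pp.~5597--5625, 2012.
\bibitem{MPFO13} M.~Mahot, F.~Pascal, P.~Forster, and J.-P. Ovarlez, ``Asymptotic properties of robust complex covariance matrix estimates,'' \emph{IEEE Trans. Signal Process.}, vol.~61, pp.~3348--3356, 2013.
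\bibitem{MREBF19} B.~M\'eriaux, C.~Ren, M.~N. El~Korso, A.~Breloy, and P.~Forster, ``Asymptotic performance of complex $M$-estimators for multivariate location and scatter estimation,'' arXiv:1901.02640, 2019.
\bibitem{Van98} A.~W. van~der Vaart, \emph{Asymptotic Statistics}. Cambridge Univ. Press, 1998.
\bibitem{Hub81} P.~J. Huber, \emph{Robust Statistics}. Wiley, 1981.
\bibitem{Pol85} D.~Pollard, ``New ways to prove central limit theorems,'' \emph{Econometric Theory}, vol.~1, pp.~295--313, 1985.
\bibitem{OK09} E.~Ollila and V.~Koivunen, ``Influence function and asymptotic efficiency of scatter matrix based array processors: Case MVDR beamformer,'' \emph{IEEE Trans. Signal Process.}, vol.~57, pp.~247--259, 2009.
\bibitem{DP18} G.~Dra\v{s}kovi\'c and F.~Pascal, ``New insights into the statistical properties of $M$-estimators,'' arXiv:1710.09945, 2017.
\end{thebibliography}
\end{document}
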